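# THE PITSTOP SPEED LIMIT: GRADIENT STOPPING ON FINE TIME GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PitStop accelerates physics-informed training by blocking the gradient through the earlier state of every time-stepping residual. We ask what becomes of this acceleration when the time grid is refined and the model stays fixed. For $n$ time steps and $p$ localized features, we prove that the training time of PitStop has exact order $n$ as long as $n\lesssim p^2$, for linear and nonlinear Lipschitz equations. Tuned Gradient Descent needs order $p^2$ on linear equations, so the advantage ends at $n\asymp p^2$. In continuous time, no features at all let PitStop beat order $p^2$ on a conservative linear system. Hat functions need order $p^6$, and doubling one of them makes the cost exponential. Finally, we show that shifting the feedback forward by half a feature width gives global convergence in $O(p+\log(1/\varepsilon))$ iterations on every time grid.

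## 1 INTRODUCTION

Physics-informed training fits a model to the residuals of a differential equation, and the resulting losses are often badly conditioned. PitStop (Anonymous, 2025) responds by letting each residual correct only the later of its two states. Its authors give a convergence criterion for linear problems and attribute the observed speed to the skew-symmetric part of the update operator. They leave nonlinear equations and continuous time for future work.

One quantity plays no role in their analysis: the number of time steps covered by one feature. In their harmonic oscillator it is about 1.5. A compact model trained against an accurate solver has a far larger value. This raises our question: **how many time steps can a feature cover before gradient stopping ceases to pay off?**

The answer is about as many as there are features. The speed of PitStop comes from a hidden delay of half a time step between a residual and the state it corrects. Refining the grid removes this delay, and the remaining skew-symmetric part then slows training down.

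The contributions are:

- A global convergence theorem for PitStop on nonlinear equations. It requires a sufficiently *large* time step, and this requirement is sharp.
- Matching upper and lower bounds on the training time for localized features.
- A sharp lower bound in continuous time for arbitrary features.
- A delayed variant whose training time has optimal order on every grid.

## 2 PROBLEM SETUP

**Differential equations** We rescale time to $[0,1]$ and set $\tau=1/n$, $t_i=i\tau$. The states are $y_i\in\mathbb R^d$, with residuals

$$R_0=y_0-y^{\rm init},\qquad R_i=y_i-y_{i-1}-\tau F_i(y_{i-1},y_i),\quad 1\le i\le n. \tag{1}$$

Each $F_i$ is $C^1$ and $\Lambda$-Lipschitz in each argument. This covers explicit nonlinear schemes. If a scheme has a linear implicit part $M=I-\tau P$, PitStop multiplies its residual by $M^\top$. The product again has the form (1), and we call it $R_i$.

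**Features** The model is $y(t)=\sum_{j=0}^p\phi_j(t)\theta_j$, with Lipschitz features $\phi_j$ and parameters $\theta_j\in\mathbb R^d$. Let $s=n/p\ge1$ be the number of steps per feature. The matrix $A_{ij}=\phi_j(t_i)$ has rows $A_i$ and acts componentwise. We consider three properties:

- **(F1) Localization:** $|\phi_j(t)|+|\phi_j'(t)|/p\le Be^{-|pt-j|}$.
- **(F2) Stability:** $\|A\theta\|^2\ge b^2s\|\theta\|^2$.
- **(F3) Partition of unity:** $\sum_j\phi_j\equiv1$.

Hat functions satisfy all three for integer $s$. So do uniform B-splines of any fixed positive degree once $s$ exceeds a constant.

**Training time** Consider the iteration $\theta^{(k+1)}=\theta^{(k)}-\eta u(\theta^{(k)})$ with fixed point $\theta^*$. We define

$$\mathcal N_\eta=\sum_{k\ge0}\ \sup_{\theta^{(0)}\ne\theta^*}\frac{\|\theta^{(k)}-\theta^*\|}{\|\theta^{(0)}-\theta^*\|},\qquad \mathcal N=\inf_{\eta>0}\mathcal N_\eta,$$

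and set $\mathcal N=\infty$ if there is no unique fixed point. This measure charges for both slow decay and transient growth. Some $k\le2\mathcal N_\eta$ halves every initial error. Conversely, if $k$ iterations halve every error without amplifying any by more than $L$, then $\mathcal N_\eta\le2Lk$.

Let $J=Du(\theta^*)$ and let $\rho$ be the spectral radius of $I-\eta J$, which is the convergence rate used by Anonymous (2025). If $\mathcal N_\eta$ is finite, letting $\theta^{(0)}\to\theta^*$ gives

$$\mathcal N_\eta\ge\sum_{k\ge0}\|(I-\eta J)^k\|\ge\max\Big(\frac1{1-\rho},\ \frac{\|J^{-1}\|}{\eta}\Big). \tag{2}$$

For Gradient Descent on a quadratic loss, $\mathcal N=(1+\text{condition number})/2$.

**Constants** The letters $c,C$ denote positive constants that depend only on $B$ and $b$, unless stated otherwise. The symbol $\asymp$ means equality up to such constants. None of them depends on $n$, $p$ or $d$.

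## 3 METHOD

We study the updates

$$u=\alpha A_0^\top R_0+\sum_{i=1}^n\big(A_i+\beta(A_i-A_{i-1})\big)^\top R_i. \tag{3}$$

The case $\beta=0$ is PitStop. We call the case $\beta>0$ *delayed PitStop*.

**Algorithm 1** One iteration of delayed PitStop

1. Evaluate the states $y_i$ and the residuals $R_i$.
2. Set $\tilde R_i\leftarrow\text{StopGradient}(R_i)$.
3. Set $L\leftarrow\alpha\langle y_0,\tilde R_0\rangle+\sum_{i\ge1}\langle y_i+\beta(y_i-y_{i-1}),\tilde R_i\rangle$.
4. Set $\theta\leftarrow\theta-\eta\nabla_\theta L$.

The residual $R_i$ is centered at $t_i-\tau/2$, and its feedback goes to the state extrapolated to $t_i+\beta\tau$. Measured in feature widths, the delay is

$$\kappa=(\beta+\tfrac12)/s.$$

We assume $\kappa\le1$ throughout. PitStop has $\kappa=1/(2s)$, and we propose $\kappa=1/2$.

For an equation $\dot y=f(t,y)$, letting $n\to\infty$ at fixed $\kappa$ gives

$$u_j=\alpha\phi_j(0)R_0+\int_0^1\Big(\phi_j+\frac\kappa p\phi_j'\Big)\big(\dot y-f(t,y)\big)\,dt. \tag{4}$$

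The continuous-time limit of PitStop itself is (4) with $\kappa=0$.

## 4 THEORY

We first separate the update into transport and damping, and then derive a convergence criterion and the training time. Proofs are in Appendix A.

### 4.1 DECOMPOSITION OF THE UPDATE

Let $G$ and $\bar A$ have rows $A_i-A_{i-1}$ and $(A_i+A_{i-1})/2$ for $1\le i\le n$. Put $H=sG^\top G$, and let $\Omega$ be the skew-symmetric part of $\bar A^\top G$. The symmetric part of $\bar A^\top G$ telescopes, so

$$u=K\theta-\tau(\bar A+\kappa sG)^\top F-\alpha A_0^\top y^{\rm init},$$

$$K=\alpha A_0^\top A_0+\bar A^\top G+\kappa H=\Omega+(\alpha-\tfrac12)A_0^\top A_0+\tfrac12A_n^\top A_n+\kappa H. \tag{5}$$

Intuitively, $\Omega$ carries errors along the time axis at $\eta$ features per iteration. An explicit step along $\Omega$ increases the squared error by order $\eta^2$, while the interior damping $\kappa H$ removes order $\eta\kappa$. This suggests $\eta\lesssim\kappa$ and a training time of $p/\kappa$.

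### 4.2 CONVERGENCE CRITERION

**Theorem 1: Global convergence for nonlinear equations**

*Assume (F1), (F2) and $1\le\alpha\le2$. There are constants $c_1,c_2,c_3,C>0$ with the following properties.*

*(a) Let $\mu>0$ satisfy $\Lambda/c_1\le\mu\le c_1\kappa p$. Then (3) has a unique fixed point, and for $\eta=c_2\kappa$,*

$$\|\theta^{(k)}-\theta^*\|\le\exp\big(\mu(1-c_3\kappa k/p)\big)\,\|\theta^{(0)}-\theta^*\|.$$

*(b) Suppose $C\le s\le p$ and $\Lambda n\ge Cp^2$. On the explicit Euler scheme for $\dot y=\Lambda y$, PitStop diverges for every learning rate and almost every initialization.*

Taking the largest admissible $\mu$ gives the following guarantees.

| Method | Condition | Iterations to relative error $\varepsilon$ |
|---|---|---|
| PitStop | $\Lambda\le cp^2/n$ | $C\,(n+s^2\log(1/\varepsilon))$ |
| Delayed, $\kappa=1/2$ | $\Lambda\le cp$ | $C\,(p+\log(1/\varepsilon))$ |

The condition for PitStop is a *lower* bound $\tau\gtrsim\Lambda/p^2$ on the time step. By (b), refining the solver can turn a convergent training run into a divergent one.

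The delayed method only needs features that resolve the time scale $1/\Lambda$. Its constants are independent of $\Lambda$, so the bound covers unstable and chaotic systems. The underlying one-step contraction is uniform in $n$, and it passes to the limit (4) when (F2) holds for all large $n$.

### 4.3 CONVERGENCE RATE

**Theorem 2: The speed limit**

*Assume (F1)–(F3) and $p\ge C$, with constants now also depending on $\Lambda$.*

*(a) For every $\alpha>0$ and every learning rate,*

$$\mathcal N_\eta\ge c\min(p/\kappa,\ p^2),\qquad 1-\rho\le C(\kappa+1/p)^2.$$

*(b) If $1\le\alpha\le2$ and $\kappa p\ge C$, then $\mathcal N\asymp p/\kappa$. In particular, PitStop has $\mathcal N\asymp n$ for $n\le cp^2$, and the delay $\kappa=1/2$ gives $\mathcal N\asymp p$ for every $n$.*

*(c) If the $F_i$ are affine, Gradient Descent on $s^{-1}|R_0|^2+\sum_{i\ge1}|R_i|^2$ has $\mathcal N\asymp p^2$ for every $n$.*

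PitStop thus gains a bounded number of time steps per iteration, however many steps a feature spans. It improves on the order of tuned Gradient Descent exactly when $n=o(p^2)$.

The order $p$ of the delayed method is optimal for local updates. If features are supported on intervals of length $O(1/p)$ and each iteration couples only overlapping features, a change of $y^{\rm init}$ needs $cp$ iterations to reach $\theta_p$.

### 4.4 CONTINUOUS TIME

Other features could conceivably avoid this limit. The next theorem drops (F1)–(F3), so it also covers global bases and every fixed linear reparametrization.

**Theorem 3: Feature-independent lower bound**

*Consider $\dot y=Py+f(t)$ with $P^\top=-P$, any $\alpha\ge1$, and any $p+1$ Lipschitz features that do not all vanish at $t=0$. Continuous-time PitStop satisfies*

$$\mathcal N\ge(p+1)^2/32.$$

*The same bound holds for $\liminf_{n\to\infty}\mathcal N$ under the Euler and Crank–Nicolson schemes. The order is sharp: for $P=0$ and $\alpha=1$, suitable features give $\mathcal N\le2e(p+1)^2$ in continuous time.*

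By contrast, Gradient Descent converges in one step after a change of basis that whitens its Hessian. The obstruction for PitStop is that damping acts only at the two ends of the time interval. Its rank is therefore at most $2d$ in every basis.

## 5 EXAMPLES

We treat two examples analytically, and then locate the published experiments within the theory. Both examples use $\dot y=f(t)$, $d=1$, $\alpha=1$, integer $s$, and the hat functions $\phi_j(t)=\max(0,1-|pt-j|)$.

**Theorem 4: Beyond the threshold**

*Let $p$ be sufficiently large.*

*(a) PitStop has $\mathcal N\asymp\min(n+s^2,\ p^6)$, and $1-\rho\le C(s^{-1}+p^{-3})^2$ for every learning rate.*

*(b) If $p$ is even and $\phi_{p/2}$ is replaced by $2\phi_{p/2}$, then PitStop has $1-\rho\le C(s^{-1}+2^{-p})^2$ for every learning rate. Hence $\mathcal N\ge c\min(s^2,4^p)$.*

*(c) With the original hats, $\kappa=1/2$ and $\eta=1$, delayed PitStop reaches its fixed point exactly after $p+1$ iterations.*

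**Hat functions** Part (a) gives three regimes for the order of $\mathcal N$.

| | $p\le n\le p^2$ | $p^2\le n\le p^4$ | $n\ge p^4$ |
|---|---|---|---|
| PitStop | $n$ | $(n/p)^2$ | $p^6$ |
| Gradient Descent | $p^2$ | $p^2$ | $p^2$ |
| Delayed PitStop | $p$ | $p$ | $p$ |

**One rescaled feature** The rescaling in (b) changes neither the model space nor the learned function. It changes the condition number of Gradient Descent by at most a factor of four, and Theorem 1 still gives $O(p)$ for the delayed method. For PitStop, it traps an error mode in the middle of the interval, exponentially far from the boundary damping.

**Published experiments** The oscillator of Anonymous (2025) has 45 steps and 30 features per component. If the features of the other experiments lie on square and cubic grids, Burgers' equation has 64 steps and 50 features along time, and the cavity flow has 20 and 15. All three then have $s<2$, where PitStop's built-in delay is already of the optimal order.

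## 6 RELATED WORK

The closest result is Theorem 3 of Anonymous (2025), which builds on Schnell et al. (2025). It compares expected condition numbers under an assumed model for random features. Our bounds concern fixed features and count iterations. The slowdown in Theorem 4 comes from the angle of an eigenvalue, which a ratio of eigenvalue magnitudes does not detect.

PitStop is a relative of temporal difference learning. Schoknecht & Merke (2003) prove a speed advantage for that method in the tabular case, and Baird (1995) mixes it with the full gradient. Kobeissi & Bach (2022) study vanishing time steps for discounted stochastic dynamics, where the symmetric part of the operator stays positive definite. Zeng et al. (2026) prove contraction of a stop-gradient Poisson solver in solution space. Shen et al. (2026) analyze stop-gradient flows with unlimited capacity and infinitesimal learning rates. The limit found here arises from finite capacity combined with finite learning rates.

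Several ingredients are classical. The test function in (4) is the streamline-upwind device of Brooks & Hughes (1982), applied in time. The exponential weights in Theorem 1 follow the localization arguments of Johnson et al. (1984), which concern discretization error. The restriction $\eta\lesssim\kappa$ is familiar from von Neumann analysis of central advection schemes. Grid modes that barely reach the boundary were studied by Infante & Zuazua (1999). The proof of Theorem 3 uses a determinant in the spirit of Livšic's characteristic function.

## 7 CONCLUSION

Within the range of Theorem 2(b), the training time of gradient stopping is the time horizon divided by the feedback delay. PitStop ties that delay to the solver's step and loses its advantage at $n\asymp p^2$. Tying it to the feature width preserves the advantage on every grid and in continuous time.

These results concern models that are linear in their parameters, globally Lipschitz dynamics, and constant learning rates without momentum. The delay preserves exact solutions but moves approximate fixed points, whose accuracy we have not compared. Trainable features remain open.

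# Appendix

## A MATHEMATICAL PROOFS

By (F1), the $(i,j)$ entries of $A$, $\bar A$ and $sG$ are bounded by $Ce^{-|i/s-j|}$. A matrix with entries bounded by $e^{-|i/s-j|/2}$ has absolute row sums at most $C$ and absolute column sums at most $Cs$. The Schur test therefore gives

$$\|A\|,\ \|\bar A\|,\ s\|G\|\le C\sqrt s,\qquad |A_i|\le C,\qquad\|H\|\le C. \tag{6}$$

### A.1 THEOREM 1

**Proof of (a)** Put $m=\mu/p$, so that $m\le c_1\kappa$ and $\Lambda/p\le c_1m$. We take $c_1\le1/4$ and show contraction in the norm $\|W\cdot\|$, where $W=\operatorname{diag}(e^{-mj})$.

For $T\in\{A,\bar A,sG\}$ define $T^\pm_{ij}=e^{\pm m(j-i/s)}T_{ij}$. Since $|e^{\pm mt}-1|e^{-|t|}\le Cme^{-|t|/2}$, the Schur test gives

$$\|T^\pm-T\|\le Cm\sqrt s,\qquad|A_0^\pm-A_0|\le Cm. \tag{7}$$

Fix $\theta,\theta'$ and set

$$x=W(\theta-\theta'),\qquad z=A^+x,\qquad r=G^+x,\qquad X=\|x\|,\qquad Y=\sqrt s\,\|r\|.$$

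Thus $z_i=e^{-mi/s}(y_i-y_i')$. For small $c_1$, (F2), (6) and (7) give $\tfrac b2\sqrt sX\le\|z\|\le C\sqrt sX$.

The weighted difference of the updates is

$$D:=W\big(u(\theta)-u(\theta')\big)=\alpha(A_0^-)^\top z_0+(\bar A^-+\kappa sG^-)^\top(r-w),$$

where $w_i=\tau e^{-mi/s}\big(F_i(y_{i-1},y_i)-F_i(y'_{i-1},y'_i)\big)$. The weights decrease in $i$, so $\|w\|\le2\tau\Lambda\|z\|\le C\Lambda X/(p\sqrt s)$. Consequently,

$$\|D\|\le C(|z_0|+Y+\Lambda X/p). \tag{8}$$

In $\langle x,D\rangle$ we replace each $T^-x$ paired with $z_0$ or $r$ by $T^+x$. By (7),

$$\langle x,D\rangle\ge\alpha|z_0|^2+\langle\bar A^+x,r\rangle+\kappa Y^2-CmX(|z_0|+Y)-C\Lambda X^2/p.$$

The second term telescopes. Using $1-e^{-2m/s}\ge m/s$,

$$\langle\bar A^+x,r\rangle=\frac12\sum_{i=1}^n\big(|z_i|^2-e^{-2m/s}|z_{i-1}|^2\big)\ge\frac m{2s}\|z\|^2-\frac12|z_0|^2\ge\frac{b^2m}8X^2-\frac12|z_0|^2.$$

Young's inequality now yields

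$$\langle x,D\rangle\ge\frac14|z_0|^2+\frac\kappa2Y^2+\Big(\frac{b^2m}8-\frac{Cm^2}\kappa-\frac{C\Lambda}p\Big)X^2.$$

Let $Q=|z_0|^2+\kappa Y^2+mX^2$. For small $c_1$ we obtain $\langle x,D\rangle\ge cQ$, while (8) gives $\|D\|^2\le CQ/\kappa$. With $\eta=c_2\kappa$ and $c_2$ small,

$$\|x-\eta D\|^2\le X^2-2c\eta Q+C\eta^2Q/\kappa\le(1-2c_3\kappa m)X^2.$$

Banach's fixed point theorem and $\|W\|\|W^{-1}\|=e^\mu$ prove (a).

**Proof of (b)** Here $u$ is affine, with $J=K-\tau\Lambda\sum_{i\ge1}A_i^\top A_{i-1}$. By (6), $\|G\|_F^2\le Cp/s$. Since $s\le p$, (5) gives $\operatorname{tr}K\le Cp/s$. For $s\ge C$, (F2) gives

$$\operatorname{tr}\sum_{i\ge1}A_i^\top A_{i-1}=\|A\|_F^2-\tfrac12\big(|A_0|^2+|A_n|^2+\|G\|_F^2\big)\ge b^2n/2.$$

Hence $\operatorname{tr}J\le Cp^2/n-b^2\Lambda/2<0$, and some eigenvalue $\lambda$ has negative real part. Then $|1-\eta\lambda|>1$ for every $\eta>0$. ∎

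### A.2 THEOREM 2

Write $J=\alpha A_0^\top A_0+J'$ with $J'=\bar A^\top G+\kappa H-\Gamma$. Here $\Gamma$ is the Jacobian of $\tau(\bar A+\kappa sG)^\top F$. By (6), $\|\Gamma\|\le C/p$ and $\|J'\|\le C_0$ for a constant $C_0$.

**Step 1: A slow direction.** Let $\xi_j=j$. By (F3), $A\mathbf 1=\mathbf 1$ and $G\mathbf 1=0$. We may therefore center $\xi$ at $i/s$ in row $i$, and (F1) gives

$$|A_i\xi-i/s|\le C,\qquad|G_i\xi|\le C/s.$$

The vector $v=\xi-(A_0\xi)\mathbf 1$ satisfies $A_0v=0$, $s\|Gv\|^2\le Cp$ and $\|v\|^2\ge p^3/12$. Placing it in one state component gives $\|Jv\|\le C\|v\|/p$. By (2),

$$\mathcal N_\eta\ge cp/\eta. \tag{9}$$

**Step 2: The skew-symmetric part is large.** In this step the matrices are scalar, of size $p+1$. We have

$$\sum_{j,k}(k-j)\Omega_{jk}=\langle\bar A\mathbf 1,G\xi\rangle-\langle\bar A\xi,G\mathbf 1\rangle=A_n\xi-A_0\xi\ge p-C.$$

By (F1), $|\Omega_{jk}|\le Ce^{-|j-k|/2}$. For a large constant $L$, the terms with $|j-k|>L$ contribute at most $p/4$. Cauchy–Schwarz on the remaining $O(Lp)$ terms gives $\|\Omega\|_F^2\ge cp$. Since $\|\Omega\|_F\le\|\bar A\|\|G\|_F$, it also follows that $\operatorname{tr}H\ge cp$.

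**Step 3: Traces.** Let $\operatorname{Tr}=d^{-1}\operatorname{tr}$ on the full parameter space. For a real matrix, the trace of its square is the squared Frobenius norm of its symmetric part minus that of its skew-symmetric part. Thus (5) and Step 2 give

$$c\kappa p-C\le\operatorname{Tr}J'\le C(1+\kappa p),\qquad-\operatorname{Tr}J'^2\ge cp-C(1+\kappa^2p). \tag{10}$$

Let $a=\alpha|A_0|^2$. If $a\le3C_0$, let $\Sigma$ list all eigenvalues of $J$. Otherwise, the Bauer–Fike theorem and continuity show that exactly $d$ eigenvalues lie within $C_0$ of $a$, and we let $\Sigma$ list the others. We have $\operatorname{Tr}J=a+\operatorname{Tr}J'$ and $\operatorname{Tr}J^2=a^2+O(a)+\operatorname{Tr}J'^2$. In both cases, therefore,

$$\frac1d\sum_\Sigma\lambda=\operatorname{Tr}J'+O(1),\qquad\frac1d\sum_\Sigma\lambda^2=\operatorname{Tr}J'^2+O(1+a). \tag{11}$$

**Proof of (a)** We may assume $\rho<1$. Every eigenvalue then satisfies $\eta|\lambda|^2<2\operatorname{Re}\lambda$, and in particular $\eta|\lambda|<2$. We claim that

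$$\eta\le C(\kappa+1/p). \tag{12}$$

Fix a small constant $c_0$ and distinguish three cases.

- If $\kappa\ge c_0$, then (10) and (11) give an eigenvalue with $\operatorname{Re}\lambda\ge c$. Hence $\eta\le C$.
- If $a\ge c_0p$, some eigenvalue has modulus at least $a-C_0$. Hence $\eta\le C/p$.
- Otherwise $d^{-1}\sum_\Sigma|\lambda|^2\ge cp$. Summing $\eta|\lambda|^2<2\operatorname{Re}\lambda$ over $\Sigma$ gives $c\eta p\le C(1+\kappa p)$.

This proves (12), and (9) gives the bound on $\mathcal N_\eta$. Averaging $\operatorname{Re}(1-\eta\lambda)\le\rho$ over $\Sigma$ gives $1-\rho\le C\eta(\kappa+1/p)$, and (12) gives the bound on $\rho$.

**Proof of (b)** Sum the estimate of Theorem 1(a) over $k$ with $\mu=(1+\Lambda)/c_1$. This gives $\mathcal N\le Cp/\kappa$, which matches (a).

**Proof of (c)** The Hessian is proportional to the form $q(\theta)=|A_0\theta|^2+s\|R^{\rm lin}\theta\|^2$, where $R^{\rm lin}$ is the linear part of $(R_i)_{i\ge1}$. We have $\sqrt s\|R^{\rm lin}-G\|\le C/p$. By (6) and $\operatorname{tr}H\ge cp$, the largest eigenvalue of $q$ has order one. By Step 1, the smallest is at most $C/p^2$.

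Conversely, the discrete Gronwall inequality gives

$$|A_i\theta|^2\le C\big(|A_0\theta|^2+n\|R^{\rm lin}\theta\|^2\big)\le Cp\,q(\theta).$$

Summing over $i$ and using (F2) gives $\|\theta\|^2\le Cp^2q(\theta)$. The condition number therefore has order $p^2$. ∎

### A.3 THEOREM 3

**Lemma (Low-rank damping)** *Let $X$ be an $m\times m$ matrix with $\operatorname{rank}(X+X^*)\le r$, where $r\ge1$. Then $N:=\sum_{k\ge0}\|(I-X)^k\|\ge m^2/(8r^2)$.*

**Proof of Lemma** Assume $N<\infty$ and note that $N\ge1$. Put

$$q=1-\frac1{2N},\qquad a=\sqrt{1-q^2},\qquad\text{so that}\quad\frac3{4N}\le a^2\le\frac1N.$$

The Neumann series gives $\|(X-z)^{-1}\|\le N$ for $|1-z|\ge1$. A second Neumann series gives $\|(X-z)^{-1}\|\le2N$ for $|1-z|\ge q$. In particular, all eigenvalues $\lambda$ of $X$ lie inside the circle $\mathcal C=\{|1-z|=q\}$.

For $z\in\mathcal C$ let $Z=(X+\bar z)(X-z)^{-1}=I+2\operatorname{Re}z\,(X-z)^{-1}$. The identity

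$$(X+\bar z)^*(X+\bar z)-(X-z)^*(X-z)=2\operatorname{Re}z\,(X+X^*)$$

shows that at most $r$ singular values of $Z$ differ from one. Taking determinants,

$$\sum_\lambda\log\frac{|z+\bar\lambda|}{|z-\lambda|}\le r\log(1+4N\operatorname{Re}z). \tag{13}$$

We average (13) over $\mathcal C$ against harmonic measure at the interior point $a$.

*Left side.* On $\mathcal C$ we have $|z-\lambda|=|q^2-(\bar\lambda-1)(z-1)|/q$. Neither $q^2-(\bar\lambda-1)(z-1)$ nor $z+\bar\lambda$ vanishes in the closed disc. At $z=a$ the former equals $(1-a)(a+\bar\lambda)$. Each summand therefore has average

$$\log\frac q{1-a}=\frac12\log\frac{1+a}{1-a}\ge a.$$

*Right side.* Put $h=\sqrt{3/(2N)}$. On $\mathcal C$ we have $|z|^2=2\operatorname{Re}z-a^2$, so $2N|z+h|^2\ge1+4N\operatorname{Re}z$. Since $\log|z+h|$ is harmonic in the disc, the average is at most

$$r\log\big(2N(a+h)^2\big)\le r\log\big(2(1+\sqrt{3/2})^2\big)<r\log10.$$

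Thus $ma\le r\log10$, and $N\ge3m^2/(4r^2\log^210)\ge m^2/(8r^2)$. ∎

**Proof of the lower bounds** Let $\phi=(\phi_0,\dots,\phi_p)^\top$. The Jacobian of (4) at $\kappa=0$ is

$$J=\Big(\alpha\phi(0)\phi(0)^\top+\int\phi\,\phi'^\top\Big)\otimes I-\Big(\int\phi\,\phi^\top\Big)\otimes P.$$

Its symmetric part is $\big((\alpha-\frac12)\phi(0)\phi(0)^\top+\frac12\phi(1)\phi(1)^\top\big)\otimes I$, which is nonzero and has rank at most $2d$. The lemma with $X=\eta J$ and $m=(p+1)d$ gives the first claim.

For the discrete schemes, the Jacobians $J_n$ converge to $J$ by Riemann–Stieltjes approximation. Suppose $\sum_k\|(I-\eta_nJ_n)^k\|\le L$ along a subsequence. Since $J\ne0$, the term $k=1$ bounds $\eta_n$, so we may assume $\eta_n\to\eta$. Fatou's lemma gives $\sum_k\|(I-\eta J)^k\|\le L$. Hence $L\ge(p+1)^2/32$.

**Proof of sharpness** The Laguerre functions $\ell_j(x)=e^{-x/2}L_j(x)$ are orthonormal on $(0,\infty)$. They satisfy $\ell_j(0)=1$ and $\ell_k'=-\frac12\ell_k-\sum_{j<k}\ell_j$. The Lipschitz features $\phi_j(t)=\ell_j(-4\log(1-t))$ therefore give

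$$J=\tfrac12(I+V)(I-V)^{-1},$$

where $V$ is the lower shift matrix.

Let $a=1/(p+1)$, $\eta=2a$ and $\varrho^2=(1-a)/(1+a)$. In the norm $|x|_*^2=\sum_j\varrho^{2j}|x_j|^2$ we have $|Vx|_*\le\varrho|x|_*$. For $v=(I-V)x$ we have $(I-\eta J)v=(1-a)x-(1+a)Vx$, so

$$|(I-\eta J)v|_*^2-(1-a^2)|v|_*^2=2a\big((1+a)|Vx|_*^2-(1-a)|x|_*^2\big)\le0.$$

Since $\varrho^{-p}=(1+2/p)^{p/2}\le e$, we conclude that $\mathcal N\le e/(1-\sqrt{1-a^2})\le2e(p+1)^2$. ∎

### A.4 THEOREM 4

For hat functions, $\Omega$ is tridiagonal with $\Omega_{j,j+1}=-\Omega_{j+1,j}=\frac12$, and $\langle\theta,H\theta\rangle=\sum_j(\theta_{j+1}-\theta_j)^2$. Writing $E=\frac12\operatorname{diag}(1,0,\dots,0,1)$, we have

$$J=K=\Omega+E+\kappa H.$$

We use repeatedly that any nonzero eigenvalue $\lambda$ of $J$ gives

$$\rho^2\ge\min_{\eta\in\mathbb R}|1-\eta\lambda|^2=1-(\operatorname{Re}\lambda/|\lambda|)^2. \tag{14}$$

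**Proof of (a), lower bounds** The bound on $\rho$ is trivial for $s=1$, so let $\epsilon=1/s\le\frac12$. A diagonal similarity turns $K$ into

$$\epsilon I+\sqrt{1-\epsilon^2}\,(\Omega+gE),\qquad g=\sqrt{(1-\epsilon)/(1+\epsilon)}.$$

The vector $v_j=\mathrm i^j\cos((j-p/2)\zeta)$ satisfies the interior equations of $(\Omega+gE)v=\mathrm i\cos\zeta\;v$. With $w=(p+2)\zeta/2$, both boundary equations reduce to

$$\cos w+\mathrm ig\cos\big(w-\tfrac{2w}{p+2}\big)=0.$$

Near $w=\pi/2$ the left side is $(1+\mathrm ig)\cos w+O(1/p)$. Rouché's theorem gives a root $w=\pi/2+O(1/p)$, that is, $\zeta=\pi/(p+2)+O(p^{-2})$. Hence $K$ has an eigenvalue

$$\lambda=\epsilon+\mathrm i\sqrt{1-\epsilon^2}\cos\tfrac\pi{p+2}+O(p^{-3}).$$

Now (14) proves the bound on $\rho$, and (2) gives $\mathcal N\ge c\min(s^2,p^6)$. This is the required lower bound for $s\ge p$. For $s\le p$, Theorem 2(a) gives $\mathcal N\ge cn$.

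**Proof of (a), upper bounds** Theorem 1(a) with $\Lambda=0$ and $\mu=\min(1,c_1\kappa p)$ gives $\mathcal N\le C(n+s^2)$. It remains to show $\mathcal N\le Cp^6$ for $s\ge Cp^3$.

Suppose $(\Omega+E-\mathrm i\omega)v=r$, with $\omega$ real and $\|v\|=1$. Pairing with $v$ and taking real and imaginary parts gives

$$|v_0|^2\le2\|r\|,\qquad\|r\|\ge|\omega|-\|\Omega\|=|\omega|-\cos\tfrac\pi{p+2}.$$

For $|\omega|\ge1$ this yields $\|r\|\ge c/p^2$. For $|\omega|\le1$ we use the recurrence

$$v_{j+1}=2\mathrm i\omega v_j+v_{j-1}+2r_j\quad(0\le j<p),\qquad v_{-1}:=-v_0.$$

Its fundamental solution is $\mathrm i^jU_j(\omega)$, where the Chebyshev polynomials of the second kind satisfy $|U_j(\omega)|\le j+1$. Hence $|v_j|\le Cp(|v_0|+\sqrt p\|r\|)$. Squaring and summing gives $1\le Cp^3(\|r\|+p\|r\|^2)$, so $\|r\|\ge c/p^3$.

Since $\|\kappa H\|\le2/s$, for $s\ge Cp^3$ we obtain $\|(K-\mathrm i\omega)^{-1}\|\le1/\psi$ for all real $\omega$, with $\psi=c/p^3$.

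We finish with the standard Gearhart–Prüss argument. As $K+K^\top\succeq0$ and $K$ has no imaginary eigenvalue, $e^{-tK}$ is a decaying contraction semigroup. The resolvent identity gives $\|(K-\mathrm i\omega)^{-1}x\|\le2\|(K+\psi-\mathrm i\omega)^{-1}x\|$. By Plancherel's theorem,

$$\int_0^\infty\|e^{-tK}x\|^2dt\le4\int_0^\infty e^{-2\psi t}\|e^{-tK}x\|^2dt\le\frac2\psi\|x\|^2.$$

Therefore $Q=I+\psi\int_0^\infty e^{-tK^\top}e^{-tK}dt$ satisfies $I\preceq Q\preceq3I$ and $QK+K^\top Q\succeq\psi I$. For $\eta=c\psi$,

$$\|(I-\eta K)x\|_Q^2\le\|x\|_Q^2-\eta\psi\|x\|^2+C\eta^2\|x\|^2\le(1-c\psi^2)\|x\|_Q^2.$$

Thus $\mathcal N\le C/\psi^2\le Cp^6$.

**Proof of (b)** Let $\Delta$ be the identity matrix with its middle entry replaced by $2$. The new Jacobian is $\Delta\Omega\Delta+S$, where $S=E+\kappa\Delta H\Delta\succeq0$.

Conjugation by $\operatorname{diag}(\mathrm i^j)$ turns $\Delta\Omega\Delta$ into $\mathrm iT$, with $T$ symmetric and tridiagonal. The diagonal of $T$ vanishes. Its off-diagonal entries are $\frac12$, except for those adjacent to the middle index, which are $1$.

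The central $3\times3$ block shows that the top eigenvalue $\omega$ of $T$ is at least $\sqrt2$. Deleting the middle row and column leaves a matrix of norm at most one. By interlacing, all other eigenvalues are at most one.

The positive unit eigenvector $x$ for $\omega$ satisfies $x_{j+1}=2\omega x_j-x_{j-1}$ for $0\le j\le p/2-2$, with $x_{-1}=0$. Induction gives $x_{j+1}\ge2x_j$ in this range, so $x_0=x_p\le2^{1-p/2}$. For $v_j=\mathrm i^jx_j$ we obtain

$$\delta:=v^*Sv\le C(2^{-p}+s^{-1}).$$

We may assume that $\delta$ is small, since the claim is otherwise trivial. In the splitting $\mathbb Cv\oplus v^\perp$, the Jacobian is

$$\begin{pmatrix}\mathrm i\omega+\delta&h^*\\h&K_\perp\end{pmatrix},\qquad\|h\|^2\le\|S\|\delta\le C\delta.$$

The numerical range of $K_\perp$ has imaginary part at most one. Hence $\|(K_\perp-z)^{-1}\|\le5$ for $|z-\mathrm i\omega|\le1/5$. On this disc the Schur complement is analytic and satisfies

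$$\mathrm i\omega+\delta-z-h^*(K_\perp-z)^{-1}h=\mathrm i\omega-z+O(\delta).$$

Rouché's theorem gives an eigenvalue within $C\delta$ of $\mathrm i\omega$. Now (14) and (2) prove (b).

**Proof of (c)** For $\kappa=\frac12$ we have $K=\Omega+E+\frac12H=I-V$, with $V$ the lower shift. Thus $I-K=V$, and $V^{p+1}=0$. ∎
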